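\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}

\title{The Energy Cost of Writing a Short Message on a Jammed Dirty Paper without a Key}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A message of fixed size is sent with fixed energy over $n$ uses of the Gaussian dirty paper channel, with state variance $\sigma_S^2$ and noise variance $\sigma^2$. The encoder and the decoder share no key. A jammer knows the code but does not hear the transmission. It has energy $E_J\to\infty$ and a private Gaussian view of the state, with correlation $r$. Put $\lambda=r^2+E_J/(n\sigma_S^2)$. We determine the limit of the minimax error probability when $\lambda\to0$ and $\ln E_J/\ln(1/\lambda)$ has a finite limit $\tau$ that is not a positive integer. It is the optimal error probability of an explicit channel with no jammer. If the message size is then allowed to grow, the minimum energy per bit is
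\[
2\ln 2\cdot\frac{\sigma_S^2}{p}\Big[\Big(1+\frac{\sigma^2}{\sigma_S^2}\Big)^{p}-1\Big],\qquad p=\lfloor\tau\rfloor+2 .
\]
Thus, when $r=0$, bounded energy defeats a jammer of energy $n^\beta$ for every $\beta<1$, at a price that jumps at $\beta=\frac12,\frac23,\frac34,\dots$. When $r>0$ is fixed, however small, a jamming energy independent of $n$ brings the error probability arbitrarily close to that of guessing.
\end{abstract}

\section{Introduction}
We consider sending a short message over the dirty paper channel when a jammer is present and the encoder and decoder have no secret in common. Costa~\cite{costa} showed that Gaussian interference, or state, costs no capacity if the encoder knows it non-causally. Budkuley, Dey and Prabhakaran~\cite{bdp14} added a jammer who also knows the state. They compared two mutual information games: the Costa game, and the Side Information (SI) game in which the decoder knows the state too. They found that the two games have the same value, and that the jammer gains nothing from the state. In~\cite{bdp17} they proved that this value is the operational capacity when the code is selected by a secret key.

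A key is also what makes spread spectrum work. With a key, a transmitter of bounded energy can hide in $n$ dimensions from any jammer of energy $o(n)$. With neither key nor state, bandwidth is of no help. A jammer with as much energy as the transmitter can then send a false codeword and force an error probability of at least $1/4$. We ask whether the state can replace the key, at what price, and how the answer depends on what the jammer knows about the state.

Gaussian jamming games go back to Ba\c{s}ar~\cite{basar} and M\'edard~\cite{medard}. For the channel without state, Hughes and Narayan~\cite{hn} found the capacity with a key, and Csisz\'ar and Narayan~\cite{cn} found it without one. The work closest to ours is that of Sarwate and Gastpar~\cite{sg}. They showed that a state unknown to the jammer allows keyless communication at some powers below the jammer's. Their codes use energy proportional to $n$. Liu and Viswanath~\cite{lv} studied the energy-limited dirty paper channel without a jammer. In watermarking, Furon and Duhamel~\cite{fd} used quadratic detectors. Furon~\cite{furon} studied Hermite polynomial detectors with embedding along their gradients, and noted that higher degrees are less robust to noise. Our encoder uses the same gradient idea.

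In this paper the number of messages $M$ and the user's energy $E_U$ stay fixed while the jammer's energy grows. The payoff is the error probability, and $\epsilon^*(M,E_U)$ denotes its minimax value. We call this the \emph{keyless Costa game}, and we summarize its solution by the following quantity.

\begin{definition}[Energy per bit]\label{def:eb}
The \textbf{energy per bit} of a sequence of games is the infimum of the numbers $E_b$ for which
$\lim_{M\to\infty}\limsup\epsilon^*(M,E_b\log_2M)=0$. The inner limit is taken along the sequence, with $M$ fixed.
\end{definition}

We find the limit of $\epsilon^*$ for each $M$ and $E_U$, away from a discrete set of thresholds, and the energy per bit follows. The mechanism is this. The encoder can estimate the gradient of a polynomial of the channel output from the state. It can therefore move that polynomial by one standard deviation with bounded energy. To move a well chosen polynomial of degree $q$, the jammer needs $E_J\lambda^{q-1}$ to be at least of order one, with $\lambda$ as in the abstract. Higher degrees are thus safer but noisier, and the user should take the lowest safe degree.

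The harder half is the converse, which covers all codes. Its main step is a jamming strategy that erases \emph{any} given polynomial of degree $q$ once $E_J^{1-\delta}\lambda^{q-1}$ and $E_J$ are large, for some fixed $\delta>0$. We combine this with the regularity decomposition of De and Servedio~\cite{ds}. It follows that for short keyless messages both conclusions of~\cite{bdp14} are reversed. The decoder's ignorance of the state has a price, and the jammer's knowledge of it is decisive.

Section~\ref{sec:model} describes the channel, the jammer-free channels that appear in the limit, and the game. Section~\ref{sec:main} states the results and Section~\ref{sec:analysis} proves them. Section~\ref{sec:conclusion} concludes.

\section{System Model and Problem Description}\label{sec:model}
\subsection{The Energy-Limited Dirty Paper Setup with a Jammer}
The decoder receives
\[
Y=X+S+J+Z\in\R^n ,
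\]
where the state $S\sim\N(0,\sigma_S^2\Id)$ and the noise $Z\sim\N(0,\sigma^2\Id)$ are independent, and $\sigma_S,\sigma>0$. The message $m$ is uniform on $\{1,\dots,M\}$. The encoder chooses $X$ from $(m,S)$ and private randomness, subject to $|X|^2\le E_U$.

The jammer observes $V=rS/\sigma_S+\sqrt{1-r^2}\,Z_J$. Here $r\in[0,1]$ and $Z_J$ is an independent standard Gaussian vector. The encoder does not see $V$. The jammer chooses $J$ from $V$ and private randomness, subject to $|J|^2\le E_J$. The case $r=1$ is the jammer of~\cite{bdp14}, and $r=0$ is that of~\cite{sg}.

\subsection{Energy per bit in the absence of a jammer}
For $q\ge1$ let
\begin{equation}\label{eq:Nq}
N_q=\frac{\sigma_S^2}{q}\Big[\Big(1+\frac{\sigma^2}{\sigma_S^2}\Big)^{q}-1\Big]
=\frac{\sigma^2}{q}\sum_{i=0}^{q-1}\Big(1+\frac{\sigma^2}{\sigma_S^2}\Big)^{i}.
\end{equation}
These numbers increase strictly from $N_1=\sigma^2$ to infinity. The channel $\mathcal W_p$ is a bank of dirty paper channels with no jammer. The user picks any finite list of integers $q_1,\dots,q_s\ge p$, and the decoder receives
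\[
\hat Y_a=\xi_a+\hat S_a+\hat Z_a,\qquad \hat S_a\sim\N(0,\sigma_S^2/q_a),\quad \hat Z_a\sim\N(0,N_{q_a}),\qquad a=1,\dots,s .
\]
All states and noises are independent. The input $\xi$ is a possibly randomized function of $(m,\hat S)$ with $|\xi|^2\le E_U$. Let $\epsilon_p(M,E_U)$ be the infimum of the error probability over all lists and codes.

\begin{lemma}\label{lem:free}
As $M\to\infty$, $\epsilon_p(M,E_b\log_2M)$ tends to $0$ if $E_b>2N_p\ln2$ and to $1$ if $E_b<2N_p\ln2$. Moreover, $\epsilon_p(M,E_U)\ge1-1/M-\sqrt{E_U/(4N_p)}$.
\end{lemma}
\begin{proof}
For achievability, take all $q_a=p$ and apply Costa's theorem~\cite{costa} at a small power $P$. It gives every rate below $\frac12\log_2(1+P/N_p)$.

For the converse, reveal the state to the decoder and compare each message with the zero input. Given the state and the input, the log-likelihood ratio is Gaussian with some mean $D\le E_U/(2N_p)$ and variance $2D$. For any $z$, the probability of success is at most $e^z/M$ plus the probability that this ratio exceeds $z$. Take $z$ midway between $E_U/(2N_p)$ and $\ln M$. The last assertion follows from Pinsker's inequality.
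\end{proof}

\subsection{The Keyless Costa Game Setup}
The user announces a code, and the jammer then chooses its strategy. Writing $\hat m$ for the decoded message, the minimax error probability is
\[
\epsilon^*(M,E_U)=\inf_{\text{codes}}\ \sup_{\text{jammers}}\ \Pr(\hat m\ne m).
\]
We fix $\sigma_S,\sigma$ and consider a sequence of parameters $(n,E_J,r)$. Unless stated otherwise, limits are taken along this sequence. No relation between $n$ and $E_J$ is assumed beyond those stated. The dimension and the jammer's view enter the answer only through
\begin{equation}\label{eq:lambda}
\lambda=r^2+\frac{E_J}{n\sigma_S^2}.
\end{equation}
The first term is the fraction of the state that the jammer knows. The second is the relative power of the interference that it can create for itself.

\section{The Main Result}\label{sec:main}
Our main result says that the jammer turns the dirty paper channel into $\mathcal W_p$, where $p$ is determined by $E_J$ and $\lambda$.

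\begin{theorem}\label{thm:main}
Fix $M\ge2$, $E_U>0$ and an integer $p\ge2$, and let $E_J\to\infty$.
\begin{enumerate}
\item[(a)] If $E_J\lambda^{p-1}\to0$, then $\limsup\epsilon^*(M,E_U)\le\epsilon_p(M,E_U)$. Deterministic codes achieve this, even if the jammer knows the message.
\item[(b)] If $E_J^{1-\delta}\lambda^{p-2}\to\infty$ for some fixed $\delta\in(0,1)$, then $\liminf\epsilon^*(M,E_U)\ge\epsilon_p(M,E_U)$.
\end{enumerate}
\end{theorem}

Together with Lemma~\ref{lem:free}, the theorem gives the energy per bit.

\begin{corollary}\label{cor:stair}
Let $E_J\to\infty$, $\lambda\to0$ and $\ln E_J/\ln(1/\lambda)\to\tau<\infty$, where $\tau$ is not a positive integer. Put $p=\lfloor\tau\rfloor+2$. Then $\epsilon^*(M,E_U)\to\epsilon_p(M,E_U)$ for all fixed $M$ and $E_U$, and the energy per bit of the keyless Costa game is $2N_p\ln2$.
\end{corollary}

For example, if $r=0$ and $E_J=n^\beta$, the energy per bit is $2N_p\ln 2$ for
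\[
1-\frac1{p-1}<\beta<1-\frac1p .
\]
When $\sigma_S=\sigma$, its successive values are $\frac32,\frac73,\frac{15}4,\dots$ times the Shannon limit $2\sigma^2\ln2$. For each fixed $p$, the value tends to the Shannon limit as $\sigma_S\to\infty$. A strong state is then almost as good as a key, although the decoder never learns it.

The situation is different if the jammer knows a fixed fraction of the state.

\begin{corollary}\label{cor:view}
Fix $M$, $E_U$ and $r_0,\eta>0$. There is an $E_0$, independent of $n$, such that $\epsilon^*(M,E_U)\ge1-1/M-\eta$ whenever $r\ge r_0$ and $E_J\ge E_0$.
\end{corollary}

Indeed, a sequence of counterexamples with $E_J\to\infty$ would satisfy the hypothesis of (b) for every $p$. This contradicts the last bound of Lemma~\ref{lem:free}, since $N_p\to\infty$.

\section{The Keyless Costa Game Analysis}\label{sec:analysis}
We first settle the relaxed game in which the decoder knows the state. We then describe how polynomials of the output behave, and give the strategies of the two players in turn.

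\subsection{The Side Information (SI) Game}
\begin{lemma}\label{lem:si}
Let $n\to\infty$ and $E_J=o(n)$. If the encoder and decoder share a secret key, or if $r<1$ and the decoder knows $S$, the energy per bit is $2\sigma^2\ln2$.
\end{lemma}
\begin{proof}
Fix a Costa code of length $s$. Let the key select one of $\lfloor(n-1)/s\rfloor$ disjoint blocks among coordinates $2,\dots,n$, and use the code there. The mean jamming energy in that block tends to zero. Because of the Gaussian noise, so does its effect on the error probability.

If the decoder knows $S$, use as the key $\lfloor KS_1\rfloor$ modulo the number of blocks. Since $r<1$, $S_1$ has a Gaussian density given $V$. For large $K$ this key is therefore arbitrarily close to being uniform and independent of $(V,S_2,\dots,S_n)$. The converse is that of Lemma~\ref{lem:free}, with $J=0$ and noise variance $\sigma^2$.
\end{proof}

Under the hypotheses of Corollary~\ref{cor:stair}, the energies per bit of the keyless Costa game and the SI game thus differ by exactly the factor $N_p/\sigma^2>1$.

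\subsection{Polynomial Features of the Channel Output}
From now on we rescale so that $\sigma_S^2+\sigma^2=1$, and we put $\rho=\sigma_S$. Then $S+Z$ has the standard Gaussian law $\gamma$. The letter $G$ denotes a standard Gaussian vector. Constants $C$ may depend on fixed parameters, such as degrees and exponents, but never on a dimension.

The indices of a tensor $f$ are called its \emph{legs}, and $|f|$ is its Euclidean norm. A nonempty proper set $A$ of legs is a \emph{cut}. It turns $f$ into a matrix, whose operator norm we denote by $\|f\|_A$. Put $\|f\|_\flat=\max_A\|f\|_A$, with $\|f\|_\flat=0$ for vectors. For $f$ of order $q$ and a function $F\in C^k$, put
\[
L_f=\langle f,\nabla^q\rangle,\qquad \|F\|_k=\max_{0\le j\le k}\ \sup_x|\nabla^jF(x)| .
\]
The Hermite polynomial $I_q(f)$ with kernel $f$ is defined by $I_q(f)\gamma=(-1)^qL_f\gamma$. If $h$ has more than $d$ legs, $I_d(h)$ uses $d$ designated legs and is tensor-valued. We may symmetrize those legs, which increases neither $|h|$ nor $\|h\|_\flat$. We use the following standard facts~\cite{janson,np}.
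\begin{enumerate}
\item[(F1)] For symmetric $f$, we have $\E I_q(f)(G)^2=q!|f|^2$, $\nabla I_q(f)=qI_{q-1}(f)$ and $\E I_q(f)(G+\xi)=\langle f,\xi^{\otimes q}\rangle$. Conditional expectation given a space of linear functionals acts on kernels as a tensor power of the orthogonal projection.
\item[(F2)] A product of two Hermite polynomials is the sum, over all partial pairings between their legs, of the Hermite polynomials of the contracted kernels. A joint moment is the sum of the contractions over all complete pairings that join legs of different factors. A joint cumulant is the same sum restricted to connected pairings.
\item[(F3)] On tensor-valued polynomials of bounded degree, all $L^\nu(\gamma)$ norms with $1\le\nu<\infty$ are equivalent, and the adjoint $\nabla^*$ of the gradient is bounded. The constants do not depend on the dimensions.
\item[(F4)] Finitely many sequences $I_{q_a}(f_a)(G)$ of fixed degrees are asymptotically jointly Gaussian if their covariances converge and the contraction of each symmetric $f_a$ with itself along $l$ legs tends to zero for $0<l<q_a$~\cite{nualart,pt}.
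\end{enumerate}

A \emph{network} is a tensor obtained from tensors $h_v$, its vertices, by contracting pairs of legs of different vertices. The remaining legs are \emph{free}. The next bounds are of a known type; compare~\cite{ms,hp}.

\begin{lemma}\label{lem:net}
(i) Every network $T$ satisfies $|T|\le\prod_v|h_v|$. If $T$ is connected and every vertex has a free leg, then for any vertex $v_0$,
\[
\|T\|_\flat\le\prod_v\|h_v\|_\flat,\qquad |T|\le|h_{v_0}|\prod_{v\ne v_0}\|h_v\|_\flat .
\]
(ii) Let $h$ have some row legs, some column legs and $d$ further legs. Suppose that every cut separating the row legs from the column legs has norm at most $\theta$. Then for each integer $\nu\ge1$,
\[
\E\|I_d(h)(G)\|_\op^{2\nu}\le C_{d,\nu}|h|^2\theta^{2\nu-2}.
\]
\end{lemma}
\begin{proof}
List the vertices in some order, and declare each free leg an input or an output. The network is then a product of operators $h_v\otimes\Id$. Here $h_v$ maps its inputs, together with the legs it shares with earlier vertices, to its other legs. This factor has norm at most $|h_v|$. Its norm is at most $\|h_v\|_\flat$ if both groups of legs are nonempty.

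(i) To bound $|T|$, make all free legs outputs. In the connected case, start at $v_0$ and let each later vertex be adjacent to an earlier one. To bound $\|T\|_A$, make the legs in $A$ inputs. List first the vertices whose free legs are all inputs, by decreasing graph distance from the set of the other vertices. List next those with free legs of both kinds. List last those whose free legs are all outputs, by increasing distance from the set of the other vertices. Each vertex of the first kind has a later neighbour, and each of the last kind has an earlier one. So both groups of legs are nonempty at every vertex.

(ii) Bound the operator norm by the Schatten $2\nu$-norm. By (F2), the resulting expected trace is a sum of boundedly many networks. Each has no free legs and consists of $2\nu$ copies of $h$, joined in a cycle by their row and column legs. List the copies along the cycle. The first and last contribute $|h|$ each, and every other copy contributes at most $\theta$.
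\end{proof}

A \emph{regular family} consists of finitely many sequences $H_a=I_{q_a}(f_a)$, called \emph{features}. They have fixed degrees $q_a\ge1$ and symmetric kernels, are orthonormal in $L^2(\gamma)$, and satisfy $\|f_a\|_\flat\to0$. For a multi-index $\alpha$, let $H^{(\alpha)}$ be the Hermite polynomial with kernel $\bigotimes_af_a^{\otimes\alpha_a}$. Let $\mathrm{He}_\alpha$ be the usual product of monic univariate Hermite polynomials. Writing $S=\rho G$, define
\[
e_a=\frac{\nabla H_a(G)}{\sqrt{q_a}},\qquad
\hat S_a=\frac{\rho H_a(G)}{\sqrt{q_a}},\qquad
\Pi_a(y)=\frac{H_a(y)}{\sqrt{q_a}\,\rho^{q_a-1}},\qquad
\hat Z_a=\Pi_a(S+Z)-\hat S_a .
\]
The next lemma shows that each feature behaves as one of the channels in the bank. It holds, with the same proof, if $\rho$ only converges to $\sigma_S$.

\begin{lemma}\label{lem:feat}
A regular family has the following properties.
\begin{enumerate}
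\item[(i)] $\langle e_a,e_b\rangle\to\delta_{ab}$ and $H^{(\alpha)}-\mathrm{He}_\alpha(H)\to0$ in $L^2$.
\item[(ii)] The vector $H(G)$ is asymptotically standard Gaussian. The conditional characteristic function of $\hat Z$ given $S$ converges in $L^2$ to that of $\bigotimes_a\N(0,N_{q_a})$.
\item[(iii)] If $|X|$ is bounded and $(X,S)$ is independent of $Z$, then
$\Pi_a(X+S+Z)-\big(\langle e_a,X\rangle+\hat S_a+\hat Z_a\big)\to0$ in probability.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A contraction of $f_a$ with $f_b$ along $l$ legs, $0<l<q_a$, has norm at most $\|f_a\|_\flat|f_b|$. So every contraction with $l\ge1$ tends to zero unless $l=q_a=q_b$. By (F2), $\langle\nabla H_a,\nabla H_b\rangle$ differs from its mean $q_a\delta_{ab}$ only by terms with such kernels. These kernels stay small when contracted with further bounded tensors. Hence (F2) also gives
\[
H_aH^{(\alpha)}=H^{(\alpha+1_a)}+\alpha_aH^{(\alpha-1_a)}+o(1)\quad\text{in }L^2,
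\]
where $1_a$ is the $a$th unit multi-index. This is the Hermite recursion, and the second assertion follows by induction and (F3).

(ii) Let $\hat Z'$ be defined like $\hat Z$ from an independent copy $Z'$ of $Z$. By (F4), the variables $H_a(G)$, $H_a(S+Z)$ and $H_a(S+Z')$ are asymptotically jointly Gaussian. By (F1), $\E[H_a(S+Z)\mid S]=\rho^{q_a}H_a(G)$. So the entries of $(\hat Z,\hat Z')$ are uncorrelated, with variances $(1-\rho^{2q_a})/(q_a\rho^{2q_a-2})=N_{q_a}$. The conditional characteristic function at $w$ has mean $\E e^{i\langle w,\hat Z\rangle}$ and mean squared modulus $\E e^{i\langle w,\hat Z-\hat Z'\rangle}$. These tend to the claimed limit and to its square.

(iii) Expand $H_a$ about $S+Z$. For $j\ge2$, regard $\nabla^jH_a$ as a matrix with one row leg. Lemma~\ref{lem:net}(ii) gives $\E\|\nabla^jH_a\|_\op^4\le C\|f_a\|_\flat^2\to0$, so the terms of order $j\ge2$ vanish. Given $(X,S)$, the linear term $\langle\nabla H_a(S+Z),X\rangle$ has mean $\rho^{q_a-1}\langle\nabla H_a(G),X\rangle$. By the Gaussian Poincar\'e inequality, its expected conditional variance is at most $C\,\E\|\nabla^2H_a\|_\op^2\to0$.
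\end{proof}

All polynomials of bounded degree are built from such features. This is the decomposition of De and Servedio~\cite{ds}; see~\cite{hmp,jones} for versions for sequences. We include a proof of the form we need.

\begin{lemma}\label{lem:reg}
Take $\eta>0$ and finitely many sequences of polynomials of bounded degree and bounded $L^2(\gamma)$ norm. Along a subsequence, there is a regular family such that each polynomial is within $\eta$ in $L^2(\gamma)$ of a finite linear combination of the $H^{(\alpha)}$ with constant coefficients.
\end{lemma}
\begin{proof}
Take limits along a free ultrafilter. The bounded sequences of symmetric tensors of order $q$, modulo null sequences, form a Hilbert space $\mathcal H_q$. Let $\mathcal R_q$ be the subspace on which $\lim\|f\|_\flat=0$. Suppose $f\in\mathcal H_q$ is orthogonal to all symmetrized products of two elements of lower positive orders. Testing $f$ against its top singular vectors across each cut shows that $f\in\mathcal R_q$. By induction on $q$, the symmetrized products of elements of $\mathcal R_1,\dots,\mathcal R_q$ that have order $q$ span a dense subspace of $\mathcal H_q$.

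Finitely many factors therefore suffice to approximate all the given kernels. Expand them in orthogonal bases of their spans in each $\mathcal R_q$, normalized so that $q!|f|^2=1$. Apply Gram--Schmidt to the representatives, and pass to a subsequence along which the finitely many limits used are ordinary limits.
\end{proof}

\subsection{The User Strategy}
The user runs a code for $\mathcal W_p$ on features that the jammer cannot move.

\begin{claim}\label{cl:tensor}
For fixed $q\ge2$ and large $d$ there is a $T\in(\R^d)^{\otimes q}$ with $|T|=1$, $\|T\|_\flat\le Cd^{-1/2}$ and the following property. Inserting unit vectors into any $j$ legs leaves a tensor of Euclidean norm at most $Cd^{-\min(j,q-1)/2}$.
\end{claim}
\begin{proof}
Take independent standard Gaussian entries. Inserting fixed unit vectors into $j$ legs leaves a standard Gaussian vector of dimension $d^{q-j}$. Its norm exceeds $d^{(q-j)/2}+z\sqrt d$ with probability at most $e^{-z^2d/2}$. The sphere has a $1/(2q)$-net of at most $(1+4q)^d$ points, and the supremum over unit vectors is at most twice the maximum over the nets. So a union bound applies when $z$ is a large constant. Each cut gives a Gaussian matrix with sides at most $d^{q-1}$, whose norm is at most $Cd^{(q-1)/2}$ with high probability. Finally divide by $|T|$, which is at least $d^{q/2}/2$ with high probability.
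\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The hypothesis implies $\lambda\to0$ and $n\to\infty$. Fix a code for $\mathcal W_p$ with degrees $q_1,\dots,q_s$. By fixing its randomness we may take it to be deterministic. Since the noise is Gaussian, the probability of success is a Lipschitz function of the input, and the outputs have densities. At an arbitrarily small loss we may thus assume that $\xi(m,\cdot)$ is continuous, that $\sup|\xi|^2<E_U$, and that the decision regions have Lebesgue null boundaries.

Let $d=\lfloor n/\sum_aq_a\rfloor$, and choose $\sum_aq_a$ disjoint blocks of $d$ coordinates. Let $H_a$ be the multilinear form of Claim~\ref{cl:tensor}, applied to its own $q_a$ blocks. These forms are a regular family. The encoder sends
\[
X=\sum_a\xi_a(m,\hat S)\,e_a ,
\]
or zero if this has too much energy. By Lemma~\ref{lem:feat}(i), the latter has vanishing probability. The decoder applies the given decision rule to $\Pi(Y)$. By Lemma~\ref{lem:feat}, $\Pi(X+S+Z)$ converges in law to the output of $\mathcal W_p$ for each message. It remains to show that $H_a(Y)-H_a(X+S+Z)\to0$ in probability, uniformly over jammers.

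Write $S+Z=\rho rV+W$. Then $W$ is white Gaussian with variance at most one, and is independent of $(V,m,J)$. Expand the difference multilinearly in $J$, $\rho rV$, $W$ and $X$. Every term contains $J$. In a given term, first insert the blocks of $J$ and $\rho rV$. Say that they fill $j\ge1$ legs. With probability tending to one $|V|^2\le2n$, and then both vectors have norm at most $C\sqrt{n\lambda}$. By Claim~\ref{cl:tensor}, the remaining tensor has norm at most
\[
C\lambda^{j/2}\quad\text{if }j<q_a,\qquad\qquad C\sqrt{E_J\lambda^{q_a-1}}\quad\text{if }j=q_a .
\]
Both bounds tend to zero, because $q_a\ge p$. Inserting the independent blocks of $W$ does not increase the mean square norm. Inserting each block of $X$ multiplies the norm by at most $\sqrt{E_U}$. So every term tends to zero.
\end{proof}

\subsection{Erasing a Feature}
If the jammer adds an independent vector $U$, the kernel $f$ affects the decoder only through expressions $\E L_fF(U)$ with $F$ smooth and bounded. The next lemma makes all of them small at once.

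\begin{lemma}\label{lem:erase}
Fix $q\ge1$ and $\zeta>0$, and let $\Lambda>0$ be small. In any dimension, and for any symmetric $f$ of order $q$ with $|f|\le1$, there are jointly distributed vectors $U$ and $V'\sim\N(0,\Lambda\Id)$ such that
\[
\E|U-V'|^2\le C\Lambda^{1-q-2\zeta},\qquad |\E L_fF(U)|\le C\Lambda^{\zeta/2}\|F\|_q\quad\text{for all }F .
\]
\end{lemma}

For $q=1$, one shifts $V'$ by a uniformly distributed multiple of $f$, so that $\E L_fF$ is the average of a derivative. For larger $q$, we would like to replace the shift by $e^{L_g}$ with $g$ a multiple of $f$. In general $e^{L_g}$ does not produce a probability law. The first claim gives a substitute when $\|g\|_\flat$ is small, even if $|g|$ is large. It perturbs a Gaussian by polynomials, as Davie~\cite{davie} does in fixed dimension. Here the bounds must be free of the dimension. A dot denotes the derivative with respect to $g$ in a direction $\dot g$.

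\begin{claim}\label{cl:flow}
Fix $k,K\ge2$, and let $g$ range over tensors of order $k$ on a Euclidean space. There are polynomials $x_g=G+\sum_{j=1}^KP_j$ in $(g,G)$ with the following properties. Each $P_j$ is a sum of boundedly many vectors $I_d(h)(G)$ with $1\le d\le C$. Each such $h$ is a constant multiple of a network of $j$ copies of $g$, and
\begin{equation}\label{eq:coef}
\|h\|_\flat\le C\|g\|_\flat^j,\qquad |h|\le C|g|\,\|g\|_\flat^{j-1},\qquad|\dot h|\le C|\dot g|\,\|g\|_\flat^{j-1}.
\end{equation}
If $\|g\|_\flat\le\theta\le1\le t$ and $|g|\le t$, then for all $F$,
\begin{equation}\label{eq:flow}
\big|\partial_{\dot g}\E F(x_g)-\E L_{\dot g}F(x_g)\big|\le C|\dot g|\,t\,\theta^{K-1}\|F\|_k .
\end{equation}
\end{claim}
\begin{proof}
We choose the $P_j$ so that the formal cumulant generating function of $x_g$ is $|\xi|^2/2+\langle g,\xi^{\otimes k}\rangle$, up to terms of degree above $K$ in $g$. By (F1), a summand $I_d(h)$ of $P_j$ adds $\langle h,\xi^{\otimes(d+1)}\rangle$ in degree $j$ and changes nothing in lower degrees. Start with $P_1=I_{k-1}(g)$.

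Given $P_1,\dots,P_{j-1}$, consider the part of degree $j$ of the cumulants of $G+P_1+\dots+P_{j-1}$. By (F2), it is a sum of boundedly many connected networks. Their vertices are earlier kernels $h$ and copies of the identity matrix, which is the kernel of $G$. Every vertex keeps its vector leg free, and there are at least two vertices. For each such network, choose one free leg as the vector leg and subtract the corresponding Hermite polynomial. This defines $P_j$. The bounds~\eqref{eq:coef} follow inductively from Lemma~\ref{lem:net}(i), with $v_0$ an earlier kernel or its derivative.

Let $\Delta(F)$ be the difference in~\eqref{eq:flow}. For a polynomial $F$, the construction gives $\E F(x_g)=\E(e^{L_g}F)(G)$ up to terms of degree above $K$. Hence $\Delta(F)$ then has no terms of degree below $K$ in $g$.

We transfer this to general $F$ by integration by parts. Let $D=\sum_jD_j$, where $D_j$ is the Jacobian of $P_j$ in $G$. Let $\Theta=\sum_{i<K}(-D)^i$, so that $(\Id+D)\Theta=\Id-(-D)^K$. For a polynomial vector field $v$ and a function $\Phi$,
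\[
\E\langle v,\nabla\Phi(x_g)\rangle=\E\big[\nabla^*(\Theta v)\,\Phi(x_g)\big]+\E\langle(-D)^Kv,\nabla\Phi(x_g)\rangle .
\]
Apply this once to $\E\langle\dot x_g,\nabla F(x_g)\rangle$. Apply it $k$ times, one leg at a time, to $\E\langle\dot g,\nabla^kF(x_g)\rangle$. We obtain
\[
\Delta(F)=\sum_{i=0}^k\E\langle R_i,\nabla^iF(x_g)\rangle ,
\]
where the $R_i$ are polynomials in $(g,G)$ that do not depend on $F$. For $i\ge1$, $R_i$ contains the factor $D^K$ and so has no terms of degree below $K$ in $g$. The same is true of $R_0$. Otherwise its lowest homogeneous part in $g$ would be orthogonal to every polynomial in $G$, by the previous paragraph, and would vanish.

Each remaining term has some degree $j\ge K$. It is obtained from $\dot g$ or some $\dot P_l$ by applying $\nabla^*$ at most $k$ times and multiplying by at most $kK$ of the matrices $D_l$. Lemma~\ref{lem:net}(ii) with $\nu=kK$, together with~\eqref{eq:coef}, gives
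\[
\big(\E\|D_l\|_\op^4\big)^{1/4}\le C\theta^l(t/\theta)^{1/(kK)}.
\]
By H\"older's inequality and (F3), the term has $L^2$ norm at most $C|\dot g|\theta^j(t/\theta)$. This proves~\eqref{eq:flow}.
\end{proof}

A general tensor has large singular values across some cuts. We split them off. The point to check is that doing so for one cut does not spoil the cuts already treated.

\begin{claim}\label{cl:split}
Let $f$ have order $k\ge2$ and $|f|\le t$, and let its norm across each single leg be at most $C_0$. Then $f=f_0+\sum_Af_A$, summed over the cuts with $2\le|A|\le k/2$, where $|f_0|\le t$ and $\|f_0\|_\flat\le C$. Each $f_A$ has a singular value decomposition across $A$ of the form
\begin{equation}\label{eq:svd}
f_A=\sum_i\mu_i\,g_i\otimes h_i,\qquad\mu_i>1,\qquad\sum_i\mu_i^2\le t^2,
\end{equation}
with $g_i$ on the legs in $A$. Moreover, $\|f_A\|_{A'}\le C$ whenever $|A'|<|A|$. Here $C$ depends only on $k$ and $C_0$.
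\end{claim}
\begin{proof}
Treat the cuts $A$ in order of nondecreasing size, counting the single legs as already treated. Suppose that the current tensor $f'$ has bounded norm across every treated cut. Let $f_A$ be the part of $f'$ with singular values above one across $A$. Then $\|f'-f_A\|_A\le1$, and neither $f_A$ nor $f'-f_A$ has Euclidean norm above $|f'|$. To continue with $f'-f_A$, it suffices to bound $\|f_A\|_{A'}$ for each treated $A'$.

The tensor $f_A$ is obtained from $f'$ by an orthogonal projection on the legs in $A$. It is also obtained by one on the legs outside $A$. So $\|f_A\|_{A'}\le\|f'\|_{A'}$ if $A'$ is disjoint from $A$ or contained in it.

Otherwise $A\setminus A'$ and $A'\setminus A$ are nonempty and smaller than $A$, so both have been treated. Regard $g_i$ as a matrix from the legs $A\setminus A'$ to the legs $A\cap A'$. Regard $h_i$ as a matrix from the legs outside $A\cup A'$ to the legs $A'\setminus A$. The operator Cauchy--Schwarz inequality gives
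\[
\|f_A\|_{A'}=\Big\|\sum_i\mu_i(\Id\otimes h_i)(g_i\otimes\Id)\Big\|_\op
\le\Big\|\sum_i\mu_ih_ih_i^T\Big\|_\op^{1/2}\Big\|\sum_i\mu_ig_i^Tg_i\Big\|_\op^{1/2}.
\]
Since $\mu_i>1$, replacing $\mu_i$ by $\mu_i^2$ can only increase the last two sums. They then become the Gram matrices of $f_A$ across $A'\setminus A$ and $A\setminus A'$. By the previous paragraph, the product is at most $\|f'\|_{A'\setminus A}\|f'\|_{A\setminus A'}$.
\end{proof}

We erase a piece $f_A$ by treating the operators $L_{g_i}$ as derivatives along new coordinates. This lowers the order of the tensor. The induction needs control of the random vectors that it produces. Call a random vector $x$ in a Euclidean space $\cE$ \emph{admissible} at scale $t$ if the following hold, with constants independent of $t$ and of all dimensions.
\begin{enumerate}
\item[(A1)] It can be coupled with some $\Gamma\sim\N(0,c\,\Id)$, $1\le c\le C$, so that $\E|x-\Gamma|^2\le Ct^2$.
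\item[(A2)] Let $Q\in\cE\otimes\cE'\otimes\cE''$ have norm at most $\theta$ across its second leg and across its third leg. Then the matrix $Q(x)$, formed by inserting $x$ into the first leg, satisfies $\E\|Q(x)\|_\op^{2\nu}\le C_\nu|Q|^2\theta^{2\nu-2}$ for every integer $\nu\ge1$.
\end{enumerate}
Taking $\cE''=\R$ in (A2) gives
\begin{equation}\label{eq:lin}
\E|Qx|^{2\nu}\le C_\nu|Q|^{2\nu}\quad\text{for every linear map }Q .
\end{equation}

The vector $x_g$ is admissible if $\|g\|_\flat\le1$ and $|g|\le t$. Property (A1), with $\Gamma=G$, follows from~\eqref{eq:coef}. For (A2), note that $Q(x_g)$ is a sum of terms $I_d(Q\circ h)$. Here $h$ is the identity or a kernel from~\eqref{eq:coef}, and its vector leg is contracted with $Q$. We have $|Q\circ h|\le C|Q|$. Consider a cut that separates $\cE'$ from $\cE''$, and call the side of $\cE'$ the input. List $h$ before $Q$ if it has an input leg, and after $Q$ otherwise. As in Lemma~\ref{lem:net}, the cut has norm at most $C\theta$, so Lemma~\ref{lem:net}(ii) applies.

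Coordinate projections and independent sums of admissible vectors are admissible. So is $y+x_g$, where $y$ is admissible, $g$ is random and obeys the two bounds above, and $G$ is drawn independently of everything else.

\begin{claim}\label{cl:induct}
Fix $k\ge2$ and $C_0,\zeta,\omega>0$. For all large $t$, and every $f$ on $\cE$ as in Claim~\ref{cl:split}, there is an admissible $x$ such that
\[
|\E L_fF(x)|\le t^{\zeta}\|F\|_0+t^{-\omega}\|F\|_k\quad\text{for all }F .
\]
\end{claim}
\begin{proof}
We use induction on $k$. Translation does not change $\|F\|_j$, so a bound of this kind survives the addition of an independent vector to $x$. It therefore suffices to treat each piece in Claim~\ref{cl:split} separately, with the bound $2t^{2\zeta/3}\|F\|_0+t^{-\omega-1}\|F\|_k$, and to add the resulting vectors. Put $\eta=t^{-\zeta/3}$.

\emph{The piece $f_0$.} This is the only piece when $k\le3$. Let $x=x_g$ with $g=z\eta f_0$ and $z$ uniform on $[0,1]$. For large $t$ we have $\|g\|_\flat\le\sqrt\eta$. Integrating~\eqref{eq:flow} over $z$, with $\dot g=\eta f_0$, gives
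\[
|\E L_{f_0}F(x)|\le2\eta^{-1}\|F\|_0+Ct^2\eta^{(K-1)/2}\|F\|_k .
\]
This suffices when $K$ is large.

\emph{A piece $f_A$.} The sum~\eqref{eq:svd} has $w\le t^2$ terms. For $y\in\cE$ and $u\in\R^w$ define
\[
g(u)=\eta\sum_i\mu_iu_ig_i,\qquad
\Psi(y,u)=\chi\big(|g(u)|^2/t^2\big)\,\E_GF\big(y+x_{g(u)}\big).
\]
Here $x_g$ comes from Claim~\ref{cl:flow} with order $|A|$. The function $\chi$ is a fixed smooth cutoff with values in $[0,1]$, equal to one up to $2$ and to zero beyond $3$. Clearly $\|\Psi\|_0\le\|F\|_0$. On the support of the cutoff, each partial derivative of $x_{g(u)}$ in $u$ of order $1,\dots,k$ has every fixed $L^\nu$ norm bounded by a power of $t$. This follows from (F3) and the first bound of Lemma~\ref{lem:net}(i). Since $w\le t^2$, the chain rule gives $\|\Psi\|_k\le t^{C_1}\|F\|_k$, where $C_1$ depends only on $k$ and $K$.

Let $b_1,\dots,b_w$ be the standard basis of $\R^w$. The tensor $T=\sum_ib_i\otimes h_i$ on $\cE\oplus\R^w$ has order $k-|A|+1<k$, and $|T|=\sqrt w\le t$. Its norm across the first leg is at most one. Its norm across any other single leg is at most that of $f_A$, because $\mu_i>1$. For any fixed $\omega'$, the induction hypothesis thus gives an admissible $(y,u)$ such that, for all $F$,
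\begin{equation}\label{eq:outer}
|\E L_T\Psi(y,u)|\le t^{\zeta/3}\|F\|_0+t^{C_1-\omega'}\|F\|_k .
\end{equation}

Call $u$ \emph{good} if $|g(u)|\le t$ and $\|g(u)\|_\flat\le\sqrt\eta$. The tensor $\eta\sum_i\mu_ib_i\otimes g_i$ has Euclidean norm at most $\eta t$. Across any proper subset of the legs in $A$, it has the same norm as $\eta f_A$, which is at most $C\eta$. So (A2), \eqref{eq:lin} and Markov's inequality give
\begin{equation}\label{eq:bad}
\Pr(u\text{ is not good})\le C_\nu t^2\eta^{\nu}\quad\text{for every }\nu .
\end{equation}
The cutoff equals one near a good $u$. Apply~\eqref{eq:flow} to the function $L_{h_i}F(y+\cdot)$ in the direction $\eta\mu_ig_i$, and sum over $i$. Since $\sum_i\mu_i\le t^2$, we get
\begin{equation}\label{eq:inner}
L_T\Psi(y,u)=\sum_i\partial_{u_i}\E_GL_{h_i}F\big(y+x_{g(u)}\big)
=\eta\,\E_GL_{f_A}F\big(y+x_{g(u)}\big)+O\big(t^3\eta^{(K+1)/2}\big)\|F\|_k .
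\end{equation}
Set $x=y+x_{g(u)}$ if $u$ is good and $x=y+G$ otherwise. This vector is admissible. Combining \eqref{eq:outer}--\eqref{eq:inner} yields
\[
|\E L_{f_A}F(x)|\le t^{2\zeta/3}\|F\|_0+\eta^{-1}\Big(t^{C_1-\omega'}+Ct^3\eta^{(K+1)/2}+C_\nu t^{C_1+3}\eta^\nu\Big)\|F\|_k .
\]
Choose $K$ large, then $\omega'$, and then $\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:erase}]
For $q=1$ take $U=V'+z\Lambda^{-\zeta}f$, with $z$ independent and uniform on $[0,1]$.

For $q\ge2$ put $t=\Lambda^{-q/2-\zeta}$. Let $\Sigma$ be the Gram matrix of $tf$ across one leg, and let $B=(\Id+\Sigma)^{1/2}$. Then $|B-\Id|^2\le\operatorname{tr}\Sigma\le t^2$. The tensor $f'=(B^{-1})^{\otimes q}(tf)$ has $|f'|\le t$ and has norm at most one across each single leg. Apply Claim~\ref{cl:induct} to $f'$, with $\omega=q+1$ and with $\zeta/(q+2\zeta)$ in place of $\zeta$. With $\Gamma$ and $c$ from (A1), set
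\[
U=\sqrt{\Lambda/c}\;Bx,\qquad V'=\sqrt{\Lambda/c}\;\Gamma .
\]
By (A1) and~\eqref{eq:lin}, $\E|U-V'|^2\le C\Lambda t^2=C\Lambda^{1-q-2\zeta}$.

For $\tilde F=F(\sqrt{\Lambda/c}\,B\,\cdot)$ we have $L_{f'}\tilde F(x)=c^{-q/2}\Lambda^{-\zeta}L_fF(U)$. Also $\|\tilde F\|_0=\|F\|_0$ and $\|\tilde F\|_q\le(2t)^q\|F\|_q$. Hence $|\E L_fF(U)|\le C\Lambda^{\zeta}(\Lambda^{-\zeta/2}+1)\|F\|_q$.
\end{proof}

\subsection{The Jamming Strategy}
We need two consequences of the encoder's energy constraint. The output density is close to a polynomial, and a small part of the state can be removed almost independently of the rest.

\begin{claim}\label{cl:lr}
Let $\kappa=(1-\sigma^2/2)^{1/2}$. The following hold uniformly over dimensions, encoders and messages.
\begin{enumerate}
\item[(i)] The density $\ell$ of $X+S+Z$ with respect to $\gamma$ is bounded in $L^2(\gamma)$. Its Hermite components of degree above $d$ have total norm at most $C\kappa^d$.
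\item[(ii)] Let $S=V'+S'$, where $V'\sim\N(0,\Lambda\Id)$ and $S'$ are independent and the encoder sees only their sum. As $\Lambda\to0$, the law of $(V',X+S'+Z)$ is within $O(\sqrt\Lambda)$ in total variation of the product of its marginals.
\end{enumerate}
\end{claim}
\begin{proof}
Write $Z=Z_1+Z_2$ with independent halves of variance $\sigma^2/2$. Adding $X$ to $Z_1$ changes the joint Gaussian law by the density
\[
\psi(S,Z_1)=\E\big[\exp\big((2\langle X,Z_1\rangle-|X|^2)/\sigma^2\big)\,\big|\,S,Z_1\big],\qquad \E\psi^2\le e^{2E_U/\sigma^2}.
\]
Thus $\ell=\E[\psi\mid S+Z]$. On linear functionals of $(S,Z_1)$, the projection onto those of $S+Z$ has norm at most $\kappa$, because of $Z_2$. So (i) follows from (F1).

In (ii), the two laws have densities $\E[\psi\mid V',S'+Z]$ and $\E[\psi\mid S'+Z]$ with respect to the law of the independent pair $(V',S'+Z)$. On linear functionals of $(S,Z_1)$, the projections onto those of $S'+Z$ and of $V'$ have norms at most $\kappa$ and $\sqrt\Lambda/\rho$. By (F1), the $L^2$ distance between the densities is at most
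\[
(\E\psi^2)^{1/2}\,\sup_d\big[(\kappa+\sqrt\Lambda/\rho)^d-\kappa^d\big]=O(\sqrt\Lambda).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take any subsequence of the games, any codes for them, and any $\eta>0$. It suffices to find a further subsequence on which some jammers hold the probability of success to $1-\epsilon_p(M,E_U)+2\eta+o(1)$.

\emph{Step 1: reduction to independent jamming.} Put $\Lambda=0$ if $p=2$, and $\Lambda=E_J^{-(1-\delta/2)/(p-2)}$ otherwise. For $p\ge3$, the hypothesis gives $\Lambda\to0$ and $\Lambda=o(\lambda)$. Call a random vector $U$ \emph{affordable} if it can be coupled with $V'\sim\N(0,\Lambda\Id)$ so that $\E|U-V'|^2=o(E_J)$. We show that the jammer can, in effect, add any affordable $U$ independently of everything else. A signal of mean energy $o(E_J)$ violates the constraint with vanishing probability, and the jammer then sends zero instead.

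Passing to a subsequence, either $n\Lambda=o(E_J)$, or $p\ge3$ and $r^2\ge\lambda/2$ throughout. In the first case the jammer simply sends $U$.

In the second case $\Lambda\le\rho^2r^2$ eventually. The jammer adds private noise to $V$ until its correlation with $S$ is $\sqrt\Lambda/\rho$. Let $V'$ be the resulting conditional mean of $S$. Then $S=V'+S'$ as in Claim~\ref{cl:lr}(ii). The jammer draws $U$ from $V'$ according to the coupling, and sends $J=U-V'$. The output is
\[
Y=(X+S'+Z)+U .
\]
By Claim~\ref{cl:lr}(ii), we may treat the two summands as independent at a cost of $o(1)$. The first is the output of a channel with state $S'$ and a randomized encoder, whose private randomness plays the role of $V'$. This channel and encoder do not depend on the law chosen for $U$. Rescaling by $(1-\Lambda)^{-1/2}$ restores our normalization. It changes $\rho$, $E_U$ and $\Lambda$ by factors tending to one, which affects nothing below.

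So in both cases we may assume that $Y=X+S+Z+U$, where $U$ is an independent affordable vector chosen with knowledge of the code.

\emph{Step 2: erasing the features of low degree.} Let $\ell_m$ be the density of $X+S+Z$ under message $m$. By Claim~\ref{cl:lr}(i) and Lemma~\ref{lem:reg}, along a subsequence there are a regular family and finitely many constants $c_{m\alpha}$ with
\begin{equation}\label{eq:approx}
\Big\|\ell_m-\sum_\alpha c_{m\alpha}H^{(\alpha)}\Big\|_{L^2(\gamma)}\le\eta\qquad\text{for every }m .
\end{equation}
Call a feature \emph{low} if $q_a<p$ and \emph{high} otherwise. There is an affordable $U$ such that, uniformly in $F$,
\begin{equation}\label{eq:kill}
|\E L_{f_a}F(U)|\le o(1)\,\|F\|_{q_a}\qquad\text{for every low feature }a .
\end{equation}
If there are no low features, take $U=V'$. If $p=2$, take $U=E_J^{1/4}\sum_{a\text{ low}}z_af_a$, with independent $z_a$ uniform on $[0,1]$. If $p\ge3$, divide $\Lambda$ equally among the low features and add independent vectors from Lemma~\ref{lem:erase}. The cost is at most $C\Lambda^{2-p-2\zeta}$, which is $o(E_J)$ for small $\zeta$.

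Let $\phi_m(y)$ be the probability that the decoder outputs $m$ on receiving $y$. Put $\bar\phi_m(y)=\E\phi_m(y+U)$. The probability of success is $M^{-1}\sum_m\int\bar\phi_m\ell_m\,d\gamma$. Integration by parts gives
\[
\int\bar\phi_mH^{(\alpha)}d\gamma=\E\Big[\Big(\prod_aL_{f_a}^{\alpha_a}\Big)(\phi_m*\gamma)(U)\Big].
\]
By Bessel's inequality, $|\nabla^j(\phi_m*\gamma)|\le\sqrt{j!}$ everywhere. So~\eqref{eq:kill} shows that this integral tends to zero whenever $\alpha$ involves a low feature.

Let $\Phi_m$ be the sum of $c_{m\alpha}\mathrm{He}_\alpha$ over the remaining $\alpha$. It is a fixed polynomial, to be evaluated at the vector $H_{\rm hi}$ of high features. The $\bar\phi_m$ are nonnegative and sum to one. By~\eqref{eq:approx} and Lemma~\ref{lem:feat}(i), the probability of success is at most $M^{-1}\int\max_m\Phi_m(H_{\rm hi})\,d\gamma+\eta+o(1)$. By Lemma~\ref{lem:feat}(ii) and (F3), this equals
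\begin{equation}\label{eq:succ}
\frac1M\,\E\max_m\Phi_m(\Gamma)+\eta+o(1),
\end{equation}
where $\Gamma$ is a standard Gaussian vector indexed by the high features.

\emph{Step 3: the high features carry a code for $\mathcal W_p$.} For each high $a$, put $\xi_a=\langle e_a,X\rangle$. Along a further subsequence, the high coordinates of $(\xi,\hat S,\hat Z)$ converge in law for each message. By Lemma~\ref{lem:feat}(i), the limit satisfies $|\xi|^2\le E_U$. By Lemma~\ref{lem:feat}(ii), the limiting $\hat S$ and $\hat Z$ have the laws required by $\mathcal W_p$, and $\hat Z$ is independent of $(\xi,\hat S)$. The conditional laws of $\xi$ given $(m,\hat S)$ therefore form an encoder for $\mathcal W_p$. By Lemma~\ref{lem:feat}(iii), its output law is, up to a fixed scaling of coordinates, the limit law $Q_m$ of $H_{\rm hi}(X+S+Z)$.

For a continuous $\varphi$ with $|\varphi|\le1$, we have $\int\varphi\,dQ_m=\lim\int\varphi(H_{\rm hi})\ell_m\,d\gamma$. By~\eqref{eq:approx} and Lemma~\ref{lem:feat}, this is within $\eta$ of $\E[\varphi(\Gamma)\Phi_m(\Gamma)]$. The terms involving low features drop out, because under $\gamma$ all features are independent in the limit. Thus the density of $Q_m$ with respect to the law of $\Gamma$ is within $\eta$ of $\Phi_m$ in $L^1$. The decoder for $\mathcal W_p$ that maximizes $\Phi_m$ succeeds with probability at most $1-\epsilon_p(M,E_U)$. Hence
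\[
\frac1M\,\E\max_m\Phi_m(\Gamma)\le1-\epsilon_p(M,E_U)+\eta .
\]
Together with~\eqref{eq:succ}, this completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We studied keyless transmission of a message of fixed size and energy over the Gaussian dirty paper channel, against a jammer of growing energy with a partial view of the state. Away from a discrete set of thresholds, the game reduces exactly to a channel without a jammer. The jammer erases all features below a critical degree, and the user writes on the dirty paper formed by the rest. The state thereby gives much of the protection of spread spectrum, at $N_p/\sigma^2$ times the energy per bit needed with a key. The protection is lost if the jammer knows any fixed fraction of the state.

Two questions remain open. When $\tau$ is a positive integer, Theorem~\ref{thm:main} only places the limiting error probability between $\epsilon_{\tau+1}$ and $\epsilon_{\tau+2}$. Also, the converse uses compactness and gives no rate of convergence. It does not say how fast the message size may grow with $E_J$ before the energy per bit changes.

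\end{document}
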